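# Exact minimax risk for the Lévy triplet of a moving average with a general bounded kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the volatility, drift and jump intensity of a Lévy process from low-frequency observations of a moving average driven by it. Belomestny, Orlova and Panov obtained logarithmic rates for one family of kernels. We attain these rates for every bounded kernel satisfying a summability condition (and nonnegative, in the case of the drift), and we characterise the kernels for which they are optimal. Apart from one borderline case, we also find the exact constant in the minimax risk. The lower bound is proved for the joint law of the dependent observations.

## 1. Introduction

A Lévy-driven moving average is a stationary process
$$Z_t=\int_{\mathbb R}K(t-x)\,dL_x, \tag{1}$$
where $K$ is a known kernel and $L$ is a two-sided Lévy process with triplet $(\gamma,\sigma,\nu)$. By Rajput and Rosiński [14], the integral exists if $K\in L^1\cap L^2$ and $L$ has finite variance. Ornstein–Uhlenbeck processes, their two-sided versions and the Gamma-kernel models are of this form.

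Suppose that $Z$ is observed at $n$ equidistant times. Belomestny, Orlova and Panov [2] treat the kernels
$$K_\alpha(x)=(1-\alpha|x|)_+^{1/\alpha},\qquad 0<\alpha<1,$$
for which the characteristic exponent of $L$ has a closed expression in terms of the law of $Z_0$. They apply the spectral method of Belomestny and Reiß [4] to Lévy densities with $s$ bounded derivatives. For $\sigma^2$, $\gamma$ and $\lambda=\nu(\mathbb R)$ they obtain the rates
$$(\log n)^{-(s+3)/2},\qquad(\log n)^{-(s+2)/2},\qquad(\log n)^{-(s+1)/2}$$
in probability. They also state matching lower bounds. The proof given there compares one-dimensional marginals, which controls the law of the sample only for independent observations.

Other kernels have been studied with the Lévy density as the target. The rates of Belomestny, Panov and Woerner [3] and of Glück, Roth and Spodarev [8] rest on lower bounds for the Mellin transform of the kernel along a line. High-frequency confidence bands for $K_\alpha$ are considered in [1].

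This paper strengthens the theorems of [2] in three ways.

1. The three rates are attained, in mean square, for general bounded kernels. No inversion formula, condition on the Mellin transform or mixing assumption is needed.
2. The rates are minimax if and only if a certain number $M$, determined by the sampled kernel, is finite. This includes a lower bound for $K_\alpha$ at every sampling step.
3. We determine the constant in the minimax risk. It depends on the kernel through $M$ and a set $\Lambda$ of zeros of Mellin transforms. Only when $\Lambda$ meets the line $\operatorname{Re}z=2$ do we not prove that our upper and lower constants agree.

Several ideas are borrowed. The weighted spectral estimators come from [4]. Perturbing a heavy-tailed Lévy density at high frequencies is the usual route to lower bounds, see [2, 4, 13]. The duality between worst-case bias and least favourable pairs is that of optimal recovery [6], and exact constants for deconvolution with dominating bias appear in [5]. Zeros of Mellin transforms as an obstacle to inverting a linear filter were studied in [11]. For scores in the discretely observed Lévy model, see [15]. The new ingredients are a Hardy-space construction of the weights and a dimension-free bound for the score of the dependent sample.

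Section 2 fixes the model and Section 3 explains the method. The estimator is defined in Section 4, and the main results are stated in Section 5. Section 6 contains examples and Section 7 the proofs. Auxiliary facts are in the Appendix.

## 2. Set-up

Let $L$ be the sum of a drift, a Brownian motion and a compound Poisson process with Lévy density $\nu$. Write $\mathcal F[\nu](u)=\int e^{iux}\nu(x)\,dx$. The characteristic exponent of $L$ is
$$\psi(u)=\sum_{k=0}^2\theta_k(iu)^k+\mathcal F[\nu](u),\qquad \theta_0=-\lambda,\quad\theta_1=\gamma,\quad\theta_2=\sigma^2/2 .$$
For $f\in L^1\cap L^2$ the integral $L(f)=\int f\,dL$ satisfies
$$\mathbb E\,e^{iL(f)}=\exp\int\psi(f(t))\,dt. \tag{2}$$

As in [2], we fix an integer $s\ge1$ and numbers $\sigma^\circ,R>0$, and consider the class
$$\mathcal T_s=\Big\{(\gamma,\sigma,\nu):\ \gamma\in\mathbb R,\ \ 0<\sigma<\sigma^\circ,\ \ \int x^2\nu(x)\,dx\le R,\ \ \|\nu^{(s)}\|_\infty\le R\Big\}.$$
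The data are $Z_\Delta,\dots,Z_{n\Delta}$, with $\Delta>0$ fixed. Throughout, $j\in\{0,1,2\}$ is fixed and $r=s+1+j$. We study the minimax risk
$$\mathcal R_n=\inf_{\breve\theta}\ \sup_{\mathcal T_s}\ \big(\mathbb E|\breve\theta-\theta_j|^2\big)^{1/2}.$$

Put $K_k(t)=K(k\Delta-t)$, so that $Z_{k\Delta}=L(K_k)$. Our standing assumption is the following.

**(K)** The kernel is bounded and not a.e. zero, and $\sum_{k\in\mathbb Z}|K_k|\in L^2(0,\Delta)$. If $j=1$, then also $K\ge0$.

The summability holds, for example, if $|K(x)|\le C(1+|x|)^{-1-\delta}$ with $\delta>0$. It implies $K\in L^1$.

Let $V$ be the space of finite real linear combinations of the $K_k$. Define
$$M=\sup_{0\ne f\in V}\frac{\|f\|_\infty^2}{\|f\|_2^2}\in(0,\infty],\qquad m_f(z)=\int_{\{f\ne0\}}\operatorname{sgn}(f(t))^j\,|f(t)|^z\,dt,\quad\operatorname{Re}z>1 .$$
Let $\Lambda$ be the set of common zeros of all $m_f$, $f\in V$, in the half-plane $\operatorname{Re}z\ge2$. Each zero is counted with its least multiplicity over $f$, and "vanishing on $\Lambda$" always includes multiplicities. Let $\Lambda_+$ be the part of $\Lambda$ in $\operatorname{Re}z>2$. Both sets are symmetric under conjugation. They contain no real point, because $m_{K_0}>0$ on $(1,\infty)$.

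## 3. Main idea

For a real continuous function $w$ on $[0,1]$ put
$$F_w(x)=\int_0^1w(u)\cos\Big(ux-\frac{(s+j)\pi}2\Big)du,\qquad\widetilde w(z)=\int_0^1w(u)u^{s+z}\,du .$$
Let $\mathcal W$ be the space of those $w$ for which $\|w\|:=\|F_w\|_1$ is finite. The map $w\mapsto F_w$ identifies $\mathcal W$ with the real integrable functions that have spectrum in $[-1,1]$ and the parity of $s+j$. Fourier inversion gives
$$\sup|w|\le\|w\|/\pi. \tag{3}$$
Call $w$ *normalised* if $\widetilde w(j)=1$ and, when $j\neq1$, also $\widetilde w(2-j)=0$. For normalised $w\in\mathcal W$ and $U>0$,
$$\int_0^1w(u)u^s\operatorname{Re}\big[i^{-j}\psi(Uu)\big]du=\theta_jU^j+\int F_w^{(s)}(Ux)\nu(x)\,dx. \tag{4}$$
All derivatives of $F_w$ are integrable and vanish at infinity, and those of $\nu$ up to order $s$ are bounded (Lemma 1). Integrating by parts $s$ times, we get
$$\Big|\int F_w^{(s)}(Ux)\nu(x)\,dx\Big|\le R\,\|w\|\,U^{-s-1}. \tag{5}$$

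It remains to decide which integrals (4) can be estimated. For $f\in V$, the characteristic function of $L(uf)$ exceeds the noise level $n^{-1/2}$ roughly as long as $\sigma^2u^2\|f\|_2^2<\log n$. By (2) it involves $\psi$ at frequencies up to $u\|f\|_\infty$. Linear combinations of the observations therefore reach the frequency $\sqrt{M\log n}/\sigma$.

On the other hand, for $z\in\Lambda$, adding $\operatorname{sgn}(u)^j|u|^z$ to $\psi$ leaves (2) unchanged for every $f\in V$. This suggests requiring $\widetilde w=0$ on $\Lambda$. For a set $Y\subset\Lambda$ we thus define
$$\mathsf C(Y)=\mathsf C_{s,j}(Y)=\inf\big\{\|w\|:\ w\in\mathcal W\text{ is normalised and }\widetilde w\text{ vanishes on }Y\big\}.$$
By (3), $\mathsf C(Y)\ge\pi r$. By Lemma 3, $\mathsf C(\Lambda)<\infty$. The next statement shows that there are no further obstructions.

**Proposition 1.** *Let $\beta>M^{-1/2}$ and $\varepsilon>0$. There exist*

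- *a normalised $w\in\mathcal W$ with $\|w\|\le\mathsf C(\Lambda)+\varepsilon$,*
- *functions $f_1,\dots,f_q\in V$ with $\|f_l\|_\infty\le1$ and $\|f_l\|_2\le\beta$,*
- *real functions $v_1,\dots,v_q$ with $\int_0^1|v_l(u)|u^{c_0}du<\infty$ for some $c_0\in(1,2)$,*

*such that*
$$\int_0^1w(u)u^s\chi(u)\,du=\sum_{l=1}^q\int_0^1v_l(u)\int_{\mathbb R}\chi(uf_l(t))\,dt\,du \tag{6}$$
*for every real $\chi$ with $\chi(-u)=(-1)^j\chi(u)$, $\chi(0)=0$, for which $\chi(u)/u^2$ extends continuously from $(0,1]$ to $[0,1]$.*

## 4. Estimation procedure

Fix $\beta>M^{-1/2}$, $\varepsilon>0$ and $\eta\in(0,1/4)$. Take $w,f_l,v_l$ from Proposition 1. They are obtained by an approximation argument and do not depend on $n$, $R$, $\sigma^\circ$ or the data. Put
$$U_n=\frac{\sqrt{(1-4\eta)\log n}}{\beta\sigma^\circ},\qquad u_n=n^{-\eta/16},\qquad J=\lceil\log^2n\rceil .$$

**Step 1: filtering.** Let $f$ be one of the $f_l$. A shift by a multiple of $\Delta$ does not affect (6), so we may write $f=\sum_{k=0}^pa_kK_k$. Compute
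$$Y_m=\sum_{k=0}^pa_kZ_{(m+k)\Delta}=L\big(f(\cdot-m\Delta)\big),\qquad 1\le m\le n-p,$$
their average $\bar Y$, and
$$\widehat\Phi_f(u)=\frac1{n-p}\sum_{m}e^{iu(Y_m-\bar Y)} .$$

**Step 2: taking logarithms.** Let $\operatorname{Log}_*\zeta$ be the principal logarithm if $|\zeta-1|\le1/2$. Let it be $0$ otherwise, and also when $\zeta$ is undefined. Set
$$\widehat\Psi_f(u)=\sum_{k=1}^J\operatorname{Log}_*\frac{\widehat\Phi_f(ku/J)}{\widehat\Phi_f((k-1)u/J)} .$$

**Step 3: estimation of $\theta_j$.** With $\bar Z$ the sample mean, define
$$\widehat\theta_j=\mathbf 1_{\{j=1\}}\frac{\bar Z}{\int K}+U_n^{-j}\sum_{l=1}^q\int_{u_n}^1v_l(u)\operatorname{Re}\big[i^{-j}\widehat\Psi_{f_l}(U_nu)\big]du ,$$
where the first term is absent for $j\ne1$.

## 5. Error bounds

**Theorem 1.** *Assume (K). For some $\delta>0$,*
$$\sup_{\mathcal T_s}\big(\mathbb E|\widehat\theta_j-\theta_j|^2\big)^{1/2}\le R\,\big(\mathsf C(\Lambda)+\varepsilon\big)\,U_n^{-r}+O(n^{-\delta}).$$
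*Consequently*
$$\limsup_{n\to\infty}\ (\log n)^{r/2}\,\mathcal R_n\le R\,\mathsf C(\Lambda)\Big(\frac{\sigma^\circ}{\sqrt M}\Big)^r<\infty,$$
*where the bound is $0$ if $M=\infty$.*

The following lower bound applies to all estimators based on the dependent sample.

**Theorem 2.** *Assume (K) and $M<\infty$. Put $A_*=R\,\mathsf C(\Lambda_+)(\sigma^\circ/\sqrt M)^r>0$. Then*
$$\liminf_{n\to\infty}\ (\log n)^{r/2}\,\mathcal R_n\ge A_* .$$
*Moreover, for every $A<A_*$,*
$$\liminf_{n\to\infty}\ \inf_{\breve\theta}\ \sup_{\mathcal T_s}\ \mathbb P\big\{|\breve\theta-\theta_j|\ge A(\log n)^{-r/2}\big\}\ge\tfrac12 .$$

The two theorems combine as follows.

**Corollary.** *Under (K), the rate $(\log n)^{-r/2}$ is always attained. It is the minimax rate if and only if $M<\infty$. If $M<\infty$ and $\Lambda$ has no point on the line $\operatorname{Re}z=2$, then*
$$\boxed{\ \mathcal R_n=(1+o(1))\;R\;\mathsf C_{s,j}(\Lambda)\left(\frac{(\sigma^\circ)^2}{M\log n}\right)^{(s+1+j)/2}.\ }$$

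The cases $j=0$ and $j=1$ give the risks for $\lambda$ and $\gamma$. The risk for $\sigma^2$ is twice the value for $j=2$.

If $\Lambda=\emptyset$, the constant $\mathsf C_{s,j}(\emptyset)$ depends only on $s$ and $j$. Since $\widetilde w(j)=F_w^{(s+j)}(0)$, it is the value of an extremal problem of Bernstein–Nikolskii type, see [9]. For instance, $1/\mathsf C_{s,1}(\emptyset)$ is the best constant in $|F^{(s+1)}(0)|\le C\|F\|_1$ for real entire functions of exponential type at most one.

## 6. Examples

Two simple conditions ensure $M<\infty$.

- The kernel has compact support. The restrictions of $V$ to $[0,\Delta]$ then form a finite-dimensional space of bounded functions, and $V$ is shift invariant.
- The sum $\sum_kK_k^2$ is bounded and $\mathcal F[K]$ has no zero in $[-\pi/\Delta,\pi/\Delta]$. For $f=\sum a_kK_k$, the Cauchy–Schwarz inequality and Plancherel's identity then give $\|f\|_\infty^2\le C\sum a_k^2\le C'\|f\|_2^2$.

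**The kernels of [2].** For $K=K_\alpha$ we have $m_{K_0}(z)=2/(z+\alpha)$. Hence $\Lambda=\emptyset$, and the exact formula holds for every $\Delta$.

If $\Delta\ge2/\alpha$, the observations are independent and $M=\|K\|_2^{-2}=1+\alpha/2$. If $\Delta<2/\alpha$, choose $k$ with $1/\alpha\le k\Delta<2/\alpha$. For small $\delta>0$ the function $K_0-\delta K_k$ equals one at the origin and has smaller $L^2$-norm than $K_0$. Thus $M>1+\alpha/2$.

Also $M\ge1/\Delta$. Indeed, the squares of an orthonormal basis of $\operatorname{span}(K_1,\dots,K_n)$ sum to a function that is at most $M$, has integral $n$, and is supported on an interval of length $n\Delta+O(1)$.

Therefore the dependent sample is asymptotically *strictly more informative* than $n$ independent copies of $Z_0$. The ratio of the two minimax risks tends to
$$\Big(\frac{1+\alpha/2}{M}\Big)^{r/2}<1,$$
which is arbitrarily small for small $\Delta$. In particular, the one-dimensional marginals do not determine the minimax risk.

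**Gamma and exponential kernels.** For $K(x)=x^ae^{-\rho x}\mathbf 1_{\{x>0\}}$ with $a\ge0$, we have $m_{K_0}(z)=\Gamma(az+1)(\rho z)^{-az-1}$. For $K(x)=e^{-\rho|x|}$, we have $m_{K_0}(z)=2/(\rho z)$. In both cases $\Lambda=\emptyset$ and $M<\infty$.

**Direct observations.** The kernel $\mathbf 1_{[0,\Delta)}$ gives the increments of $L$, with $\Lambda=\emptyset$ and $M=1/\Delta$. So the Corollary also gives the exact constants for a discretely observed Lévy process.

**Kernels with zeros.** Let $K=\mathbf 1_{[0,a)}+\delta\mathbf 1_{[a,\Delta)}$, where $0<\delta<1$ and $a=(\Delta-a)\delta^3$. Then $m_{K_0}(z)=a(1+\delta^{z-3})$. The shifts have disjoint supports, so
$$\Lambda=\{3+(2k+1)\pi i/\log\delta:\ k\in\mathbb Z\}.$$
The exact formula applies, and $\mathsf C(\Lambda)\to\infty$ as $\delta\to0$. Otherwise (3) and Montel's theorem would give a holomorphic function on $\operatorname{Re}z>-1$ that equals one at $j$ and vanishes on the line $\operatorname{Re}z=3$. So zeros do change the constant, though not the rate.

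**A kernel with $M=\infty$.** Let $\Delta=1$ and $j\ne1$. Take nonzero, smooth, real, even, $2\pi$-periodic functions $b_k$ with disjoint supports and Fourier coefficients $|b_{k,l}|\le(1+l^2)^{-1}$. Take disjoint intervals $A_k\subset(0,1)$. Put $K(l-t)=b_{k,l}$ for $t\in A_k$, $l\in\mathbb Z$, and $K=0$ elsewhere.

The function $f_k=\sum_lb_{k,l}K_l$ is a limit of elements of $V$ in both norms. On $A_{k'}+m$ it equals the $m$-th Fourier coefficient of $b_kb_{k'}$. Hence $\|f_k\|_\infty^2/\|f_k\|_2^2=c_k/|A_k|$, where $c_k>0$ depends only on $b_k$. Choosing $|A_k|\le c_k/k$ gives $M=\infty$.

## 7. Proofs

Write $\Pi_c=\{\operatorname{Re}z>c\}$ and $\Pi=\Pi_{-s-3/2}$. The facts (H1)–(H3), the spaces $\mathcal H$ and $\mathcal H_0$, and the map $w\mapsto G_w$ are described in the Appendix.

### 7.1. Proof of Proposition 1

Let $V_\beta$ be the set of $f\in V$ with $\|f\|_\infty\le1$, $\|f\|_2\le\beta$ and $m_f\not\equiv0$.

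**1.** Fix $f\in V_\beta$ and $c\in(1,2)$, and put $c'=(c+2)/2$. We construct a bounded holomorphic function $E_{f,c}$ on $\Pi$ such that

- its zeros are exactly those of $m_f$ in $\Pi_c$;
- the quotient $E_{f,c}/m_f$ is bounded on $\Pi_{c'}$.

We have $|m_f|\le\|f\|_1$ on $\Pi_1$. By (H2), the zeros of $m_f$ in $\Pi_c$ define Blaschke products $B$ for $\Pi$ and $B'$ for $\Pi_c$. For $z,a\in\Pi_c$,
$$\Big|\frac{z-a}{z+\bar a+2s+3}\Big|\le\Big|\frac{z-a}{z+\bar a-2c}\Big|,$$
so $|B|\le|B'|$ on $\Pi_c$.

The function $O=m_f/(\|f\|_1B')$ has no zeros in $\Pi_c$ and satisfies $|O|\le1$ there. Thus $-\log|O|$ is nonnegative and harmonic. With $D=s+4$, Harnack's inequality in the half-plane gives
$$-\log|O(z)|\le\Big(1+\frac D{\operatorname{Re}z-c}\Big)\big(-\log|O(z+D)|\big),\qquad z\in\Pi_c .$$
Choose an integer $N\ge1+D/(c'-c)$ and put
$$E_{f,c}(z)=B(z)\,O(z+D)^N,\qquad z\in\Pi .$$
This function is bounded by one and has the required zeros. On $\Pi_{c'}$ we have $|E_{f,c}|\le|B'O|=|m_f|/\|f\|_1$.

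**2.** We show that for some $f\in V_\beta$ the inner factor of $E_{f,c}$ is just $B$.

Since $\beta>M^{-1/2}$, there is $f=\sum a_kK_k$ with $\|f\|_2<\beta$ and $\|f\|_\infty=\|f_+\|_\infty=1$. If $j=1$, we can also arrange $\|f_-\|_\infty<1$. Indeed, $K\ge0$ gives
$$f+\delta\sum|a_k|K_k\ge f+\delta|f| .$$
The positive part of the left side has supremum at least $1+\delta$, and its negative part has supremum at most $1-\delta$. We take $\delta$ small and divide by the supremum norm.

For this $f$ and any $j$, $m_f(x)^{1/x}\to1$ as $x\to+\infty$. The function $O(\cdot+D)^N$ is holomorphic and zero-free in a neighbourhood of $\overline\Pi$. By (H2), its inner factor is a constant times $e^{-az}$ with $a\ge0$. Since $|O(x)|\ge|m_f(x)|/\|f\|_1$, it cannot decay exponentially along the real axis. Hence $a=0$.

**3.** Let $\mathcal I$ be the space of finite sums $\sum_lE_{f_l,c_l}G_l$ with $f_l\in V_\beta$, $c_l\in(1,2)$ and $G_l\in H^2(\Pi)$.

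We have $m_{af}(z)=a^zm_f(z)$ for $a>0$, and every $f\in V$ with $m_f\not\equiv0$ has a positive multiple in $V_\beta$. So the common zeros of all $E_{f,c}$ are exactly $\Lambda$. By Step 2, the greatest common divisor of their inner factors is the Blaschke product of $\Lambda$. By (H3), $\mathcal I$ is dense in $\{G\in H^2(\Pi):G\text{ vanishes on }\Lambda\}$.

As $\Lambda$ is symmetric, the space $\mathcal A=\{\operatorname{Re}w:\ w\in\mathcal H,\ G_w\in\mathcal I\}$ is a dense subspace of
$$\{w\in\mathcal H:\ w\text{ is real and }\widetilde w\text{ vanishes on }\Lambda\}.$$
By Lemma 3, the latter space contains a normalised element of $\mathcal H_0$ with $\|w\|<\mathsf C(\Lambda)+\varepsilon$. By Lemma 2, we can approximate it in $\mathcal H$ by elements of $\mathcal A$ with the same values of $\widetilde w(j)$, $\widetilde w(2-j)$ and $w(0)$. These lie in $\mathcal H_0$ and so also converge in $\mathcal W$. We obtain a normalised $w\in\mathcal A\cap\mathcal H_0$ with $\|w\|\le\mathsf C(\Lambda)+\varepsilon$.

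**4.** Write $w=\operatorname{Re}w^*$ with $G_{w^*}=\sum_lE_{f_l,c_l}G_l$. Let $c'<2$ be the largest of the numbers $(c_l+2)/2$. By Step 1, on $\Pi_{c'}$ we have
$$\widetilde{w^*}=\sum_lQ_l\,m_{f_l},\qquad Q_l=\frac{E_{f_l,c_l}\,G_l}{(z+s+1)\,m_{f_l}}\in H^2(\Pi_{c'}).$$
By (H1), $Q_l(z)=\int_0^1v_l^*(u)u^zdu$ with $\int_0^1|v_l^*|^2u^{2c'+1}du<\infty$. By the Cauchy–Schwarz inequality, $\int_0^1|v_l^*|u^{c_0}du<\infty$ for any $c_0\in(c',2)$.

Put $v_l=\operatorname{Re}v_l^*$. Taking real parts at the integers $z=k\ge2$ gives (6) for $\chi(u)=\operatorname{sgn}(u)^j|u|^k$. Both sides of (6) are bounded by a constant times $\sup_{0<u\le1}|\chi(u)|/u^2$. The Weierstrass theorem completes the proof. ∎

### 7.2. Proof of Theorem 1

All constants below are uniform over $\mathcal T_s$. Put $\mu=\mathbb EL_1$ and $\psi^c(u)=\psi(u)-i\mu u$. Then $\psi^c\in C^2$, $\psi^c(0)=(\psi^c)'(0)=0$ and $|(\psi^c)''|\le C$. For $f$ among the $f_l$, set
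$$\Psi_f(u)=\int\psi^c(uf(t))\,dt,\qquad\Phi_f=e^{\Psi_f}.$$
Thus $\Phi_f$ is the characteristic function of $Y_m-\mathbb EY_m$. Also $|\Psi_f(u)|\le Cu^2$ and $|\Psi_f'(u)|\le C|u|$.

**1. Variance.** We use the covariance estimate of [2]. The Lévy–Khintchine formula gives $|\psi(a+b)-\psi(a)-\psi(b)|\le C|ab|$. The exponential function is 1-Lipschitz on the closed left half-plane. So, by (2),
$$\big|\operatorname{Cov}(e^{iuY_m},e^{iuY_{m+k}})\big|\le Cu^2\int|f(t)f(t-k\Delta)|\,dt .$$
The same bound without $u^2$ holds for $\operatorname{Cov}(Y_m,Y_{m+k})$. The sum of these integrals over $k\in\mathbb Z$ equals $\int_0^\Delta(\sum_k|f(t-k\Delta)|)^2dt$, which is finite by (K). Hence $\operatorname{Var}\bar Y\le C/n$, and in the same way $\operatorname{Var}\bar Z\le C/n$. Replacing $\bar Y$ by $\mathbb EY_1$ changes $\widehat\Phi_f(u)$ by at most $|u|\,|\bar Y-\mathbb EY_1|$. Therefore
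$$\mathbb E|\widehat\Phi_f(u)-\Phi_f(u)|^2\le Cu^2/n. \tag{7}$$

**2. The logarithm.** By Lemma 1, $\int|x|\nu(x)\,dx\le C$. So $\operatorname{Re}\psi(u)\ge-\sigma^2u^2/2-C|u|$. For $0\le u\le U_n$ and large $n$ this yields
$$|\Phi_f(u)|\ge\exp\big(-(\sigma^\circ\beta U_n)^2/2-CU_n\big)\ge n^{-1/2+\eta}.$$
Fix such a $u$, and put $\rho_k=\widehat\Phi_f(ku/J)/\Phi_f(ku/J)$, so that $\rho_0=1$. By (7) and Chebyshev's inequality, the event
$$\mathcal B=\Big\{\max_{k\le J}|\rho_k-1|\le n^{-\eta/2}\Big\}$$
has probability at least $1-CJU_n^2n^{-\eta}$.

The increments of $\Psi_f$ along the grid are at most $CU_n^2/J$, which tends to zero. So on $\mathcal B$, for large $n$, all the ratios in the definition of $\widehat\Psi_f(u)$ are close to one. The sum then telescopes to $\Psi_f(u)+\operatorname{Log}\rho_J$. Outside $\mathcal B$ we use $|\widehat\Psi_f(u)|\le J$ and $|\Psi_f(u)|\le CU_n^2$. Thus, for large $n$,
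$$\sup_{0\le u\le U_n}\mathbb E|\widehat\Psi_f(u)-\Psi_f(u)|^2\le4n^{-\eta}+CJ^3U_n^2n^{-\eta}\le n^{-\eta/2}. \tag{8}$$

**3. Conclusion.** Apply (6) to $\chi(u)=\operatorname{Re}[i^{-j}\psi^c(U_nu)]$. Together with (4) and (5), this gives
$$\Big|\mathbf 1_{\{j=1\}}\mu+U_n^{-j}\sum_l\int_0^1v_l(u)\operatorname{Re}\big[i^{-j}\Psi_{f_l}(U_nu)\big]du-\theta_j\Big|\le R\,\|w\|\,U_n^{-r}.$$
We pass from this expression to $\widehat\theta_j$ by three changes.

- Removing $(0,u_n)$ from the integrals costs at most $CU_n^2u_n^{2-c_0}$.
- Replacing $\Psi_{f_l}$ by $\widehat\Psi_{f_l}$ costs at most $Cu_n^{-2}n^{-\eta/4}=Cn^{-\eta/8}$ in $L^2(\mathbb P)$, by (8) and Minkowski's inequality.
- For $j=1$, replacing $\mu$ by $\bar Z/\int K$ costs at most $Cn^{-1/2}$ in $L^2(\mathbb P)$.

All three costs are polynomially small, which proves the first assertion. The second follows by letting $\varepsilon,\eta\downarrow0$ and $\beta\downarrow M^{-1/2}$. ∎

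### 7.3. Proof of Theorem 2

Fix $\varepsilon\in(0,1/4)$. By Lemma 3, there is a finite symmetric set $Y\subset\Lambda_+$ with $\mathsf C(Y)>\mathsf C(\Lambda_+)-\varepsilon$. Choose $\delta\in(0,1)$ such that $\operatorname{Re}z>2+\delta$ on $Y$.

**1. The perturbation.** We construct a real function $g$ with
$$\|g^{(s)}\|_\infty\le1,\qquad|g(x)|\le C(1+|x|)^{-3-\delta},\qquad\mathcal F[g](u)=\sum_{k=0}^2a_k(iu)^k+h_0(u)+h_1(u), \tag{9}$$
where:

- the $a_k$ are real and $a_j>\mathsf C(\Lambda_+)-\varepsilon$;
- $h_0(0)=0$ and $\int h_0(f(t))\,dt=0$ for all $f\in V$;
- $h_1$ is smooth, vanishes on $[-1,1]$ and satisfies $h_1(-u)=\overline{h_1(u)}$, and $h_1,h_1',h_1''$ grow at most polynomially.

Let $\mathcal W_0\subset\mathcal W$ be the subspace on which $\widetilde w$ vanishes on $Y$ and, if $j\ne1$, at $2-j$. On $\mathcal W_0$ we have $\mathsf C(Y)|\widetilde w(j)|\le\|F_w\|_1$. By the Hahn–Banach theorem, there is a real $\phi$ with $\|\phi\|_\infty\le1$ such that $\int\phi F_w=\mathsf C(Y)\widetilde w(j)$ on $\mathcal W_0$. We may take $\phi$ with the parity of $s+j$.

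The difference of these two functionals vanishes on $\mathcal W_0$. It is therefore a linear combination of the finitely many functionals that define $\mathcal W_0$. So, for all $w\in\mathcal W$,
$$\int\phi F_w=\int_0^1w(u)u^s\big(\mathsf C(Y)u^j+a\,u^{2-j}+H(u)\big)du .$$
Here $a$ is real, and $a=0$ if $j=1$. The function $H$ is real and is a linear combination of the functions $u^z\log^ku$, with $z\in Y$ and $k$ less than the multiplicity of $z$.

Put
$$P(u)=\mathsf C(Y)(iu)^j-a(iu)^{2-j},\qquad h_0(u)=i^j\operatorname{sgn}(u)^jH(|u|),\qquad h_0(0)=0 .$$
For $f\in V$, the integral $\int h_0(f(t))\,dt$ is a combination of the values $m_f^{(k)}(z)$, so it vanishes.

If $w\in C_c^\infty(-1,1)$ is real with the parity of $s+j$, then $\mathcal F[w]=2i^{s+j}F_w$. Test functions of the opposite parity give zero on both sides of the next identity. Hence, as distributions,
$$\mathcal F[\phi]=(iu)^s(P+h_0)\quad\text{on }(-1,1).$$

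We now localise $\phi$. Let $\zeta\in C_c^\infty(\mathbb R)$ be real, even and equal to one on $[-1,1]$. Define the real function $g_0$ by $\mathcal F[g_0]=\zeta\cdot(P+h_0)$.

Since $|(\zeta h_0)^{(k)}(u)|\le C_k|u|^{2+\delta-k}$, a smooth dyadic piece of $\zeta h_0$ at $|u|\asymp2^{-l}$ contributes at most $C2^{-l(3+\delta)}\min\{1,(2^l/|x|)^4\}$ to $g_0(x)$. Summing over $l$ gives $|g_0(x)|\le C(1+|x|)^{-3-\delta}$. The function $\phi_0=(-1)^sg_0^{(s)}$ is bounded and vanishes at infinity, and $\phi-\phi_0$ has no spectrum in $(-1,1)$.

Let $\kappa$ be a Schwartz function with spectrum in $[-1,1]$ and $0\le\kappa\le\kappa(0)=1$. For small $\epsilon'>0$ put
$$\phi_1(x)=(\phi-\phi_0)(x)\,\kappa(\epsilon'x).$$
This function decreases rapidly, and its Fourier transform vanishes for $|u|\le1-\epsilon'$. All its moments are thus zero. Hence $\phi_1=(-1)^sg_1^{(s)}$ for a rapidly decreasing $g_1$, whose Fourier transform vanishes on the same interval.

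For $g=g_0+g_1$ we have
$$(-1)^sg^{(s)}=\kappa(\epsilon'\cdot)\,\phi+\big(1-\kappa(\epsilon'\cdot)\big)\phi_0 ,$$
so $\|g^{(s)}\|_\infty\le1+o(1)$ as $\epsilon'\to0$. Also $\mathcal F[g]=P+h_0+h_1$, where
$$h_1=\mathcal F[g_1]+(\zeta-1)(P+h_0)$$
vanishes for $|u|\le1-\epsilon'$. Finally, replace $g(x)$ by $c\,g(x/(1-\epsilon'))$, with $c=1-o(1)$ chosen so that $\|g^{(s)}\|_\infty\le1$. For small $\epsilon'$ this gives (9) with all the listed properties.

**2. The models.** Let $\nu_*(x)=c_*(1+x^2)^{-(3+\delta)/2}$, where $c_*>0$ is so small that $\|\nu_*^{(s)}\|_\infty\le\varepsilon R$ and $\int x^2\nu_*\le R/2$. Let $\theta_{k,*}$ be the parameters of the triplet $(0,(1-\varepsilon)\sigma^\circ,\nu_*)$. Put
$$U=\frac{\sqrt{M\log n}}{(1-2\varepsilon)^2\sigma^\circ},\qquad R'=(1-\varepsilon)R .$$
For $\tau\in[-1,1]$ define
$$\nu_\tau(x)=\nu_*(x)+\tau R'U^{-s}g(Ux),\qquad\theta_{k,\tau}=\theta_{k,*}-\tau R'a_kU^{-s-1-k}.$$
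Since $\int g=a_0$, we have $\theta_{0,\tau}=-\int\nu_\tau$, as required.

For large $n$ we have $\nu_*/2\le\nu_\tau\le3\nu_*/2$, because $s\ge1$. We also have $(1-2\varepsilon)\sigma^\circ\le\sigma_\tau<\sigma^\circ$. So all these triplets belong to $\mathcal T_s$. By (9), their exponents satisfy
$$\int\psi_\tau(f(t))\,dt=\int\psi_0(f(t))\,dt+\tau\int h(f(t))\,dt,\qquad f\in V, \tag{10}$$
where $h=R'U^{-s-1}h_1(\cdot/U)$. This function vanishes on $[-U,U]$. For some fixed $d_0$ it satisfies $|h|+|h'|+|h''|\le C(1+|u|)^{d_0}$. From now on, constants do not depend on $n$, $\tau$ or $t$.

Let $e_1,\dots,e_d$, with $d\le n$, be an orthonormal basis of $\operatorname{span}(K_1,\dots,K_n)$. Put $e(t)=(e_1(t),\dots,e_d(t))$. Then
$$|e(t)|^2\le M\ \text{ a.e.},\qquad\int|e(t)|^2dt=d\le n. \tag{11}$$
The data are a linear function of $X=(L(e_1),\dots,L(e_d))$. Let $p_\tau$ and $\Phi_\tau$ be the density and characteristic function of $X$ under the model $\tau$. We shall prove that
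$$\|p_1-p_{-1}\|_1\le Cn^{-\varepsilon/2}. \tag{12}$$

**3. A one-dimensional estimate.** Fix $\tau$, and drop it from $\gamma,\sigma,\nu,\lambda$. All integrals in $t$ are taken over $\{e(t)\ne0\}$. Put
$$b_t=\frac\sigma{|e(t)|}\ \ge\ b_0:=\frac{(1-2\varepsilon)\sigma^\circ}{\sqrt M}.$$
Let $\rho_t$ be the convolution of $\nu$ with the $N(0,b_t^2)$ density. Define real functions $q_t$, $\ell_t$ and a number $I(t)$ by
$$\mathcal F[q_t](u)=h(u)e^{-b_t^2u^2/2},\qquad\ell_t=\frac{q_t}{\rho_t},\qquad I(t)=\int\frac{q_t(y)^2}{\rho_t(y)}\,dy .$$

We have $\nu(x)\ge c(1+x^2)^{-2}$ and $1+(y-x)^2\le2(1+y^2)(1+x^2)$. Jensen's inequality then gives
$$\rho_t(y)\ge c'(1+b_t^2)^{-2}(1+y^2)^{-2}.$$
By Plancherel's identity,
$$I(t)\le C(1+b_t^2)^2\int\big|(1-\partial_u^2)\big(h(u)e^{-b_t^2u^2/2}\big)\big|^2du\le C(1+b_t)^{12}\int_U^\infty u^{2d_0+4}e^{-b_t^2u^2}du .$$
For $u\ge U\ge1$,
$$b_t^2u^2\ge(1-\varepsilon)b_0^2U^2+\tfrac\varepsilon2\big(b_t^2+b_0^2u^2\big),\qquad(1-\varepsilon)b_0^2U^2\ge(1+\varepsilon)\log n .$$
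Since $(1+b)^{12}e^{-\varepsilon b^2/2}\le Cb^{-4}$, we conclude that
$$I(t)\le Cn^{-1-\varepsilon}|e(t)|^4. \tag{13}$$

**4. The score.** The Lévy–Itô decomposition gives
$$X=\gamma\int e(t)\,dt+\sigma\xi+\sum_{(t,x)\in\mathsf N}x\,e(t).$$
Here $\xi$ is standard normal in $\mathbb R^d$, and $\mathsf N$ is an independent Poisson process with intensity $dt\,\nu(x)dx$. Put $\omega_t=e(t)/|e(t)|$ and $\xi_t=\langle\xi,\omega_t\rangle$, and define
$$S=\sum_{(t,x)\in\mathsf N}\ell_t(x+b_t\xi_t).$$
The expected sum of absolute values is $\int\|q_t\|_1dt\le\int\sqrt{\lambda I(t)}\,dt$. This is finite by (11) and (13).

Fix $a\in\mathbb R^d$ and write $u_t=\langle a,e(t)\rangle$. The Mecke formula [12, Theorem 4.1] evaluates the expectation of a sum over the points of $\mathsf N$ by adding one point and integrating against the intensity. It gives
$$\mathbb E\big[Se^{i\langle a,X\rangle}\big]=\iint\mathbb E\big[\ell_t(x+b_t\xi_t)\,e^{i\langle a,X\rangle+ixu_t}\big]\nu(x)\,dx\,dt .$$
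For fixed $t$ we have $X=X'+b_t\xi_te(t)$, with $X'$ independent of $\xi_t$. Hence $\mathbb Ee^{i\langle a,X'\rangle}=\Phi_\tau(a)e^{b_t^2u_t^2/2}$. Therefore
$$\mathbb E\big[Se^{i\langle a,X\rangle}\big]=\Phi_\tau(a)\int e^{b_t^2u_t^2/2}\,\mathcal F[\ell_t\rho_t](u_t)\,dt=\Phi_\tau(a)\int h(u_t)\,dt=\partial_\tau\Phi_\tau(a),$$
where the last equality is (10).

The functions $\Phi_\tau$ have Gaussian decay uniformly in $\tau$, and $\int h(u_t)\,dt$ grows at most polynomially in $a$. So we may differentiate the Fourier inversion formula in $\tau$. It follows that $\partial_\tau p_\tau$ is the density of the signed measure $\mathbb E[S;X\in\cdot\,]$. In particular,
$$\|\partial_\tau p_\tau\|_1\le(\mathbb ES^2)^{1/2}. \tag{14}$$

**5. The variance of the score.** Put $T_t=\int\ell_t(x+b_t\xi_t)\nu(x)\,dx$. Given $\xi$, the variable $S$ is a Poisson sum. Hence
$$\mathbb ES^2=\int I(t)\,dt+\mathbb E\Big(\int T_t\,dt\Big)^2 .$$
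We have $\mathbb ET_t=\int q_t=h(0)=0$. By the Cauchy–Schwarz inequality, $\mathbb ET_t^2\le\lambda I(t)$.

Expand $T_t=\sum_{k\ge1}c_k(t)H_k(\xi_t)$ in orthonormal Hermite polynomials. Recall that
$$\mathbb E\,H_k(\xi_t)H_l(\xi_{t'})=\mathbf 1_{\{k=l\}}\langle\omega_t,\omega_{t'}\rangle^k .$$
Since $\int(\mathbb ET_t^2)^{1/2}dt<\infty$, we may integrate the expansion term by term:
$$\mathbb E\Big(\int T_t\,dt\Big)^2=\sum_{k\ge1}\ \sum_{i_1,\dots,i_{k-1}}\ \sum_{i=1}^d\Big(\int\frac{c_k(t)\,\omega_{t,i_1}\cdots\omega_{t,i_{k-1}}}{|e(t)|}\,e_i(t)\,dt\Big)^2 .$$
Apply Bessel's inequality to the sum over $i$, and then use $|\omega_t|=1$. The right side is at most
$$\sum_{k\ge1}\int\frac{c_k(t)^2}{|e(t)|^2}\,dt\le\lambda\int\frac{I(t)}{|e(t)|^2}\,dt .$$
By (11) and (13),
$$\mathbb ES^2\le Cn^{-1-\varepsilon}(M+\lambda)\int|e(t)|^2dt\le Cn^{-\varepsilon}.$$
Integrating (14) over $\tau$ proves (12).

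**6. Conclusion.** The values of $\theta_j$ in the models $\tau=\pm1$ differ by $2D_n$, where
$$D_n=R'a_jU^{-r}\ge(1-\varepsilon)R\big(\mathsf C(\Lambda_+)-\varepsilon\big)U^{-r}.$$
By (12), $\int\min(p_1,p_{-1})\to1$. For any number $\breve\theta$,
$$\tfrac12\sum_\pm|\breve\theta-\theta_{j,\pm1}|^2\ge D_n^2,\qquad\max_\pm|\breve\theta-\theta_{j,\pm1}|\ge D_n .$$
Integrate against $\min(p_1,p_{-1})$. Every estimator then has mean squared error at least $(1-o(1))D_n^2$ in one of the two models. Likewise, in one of them it errs by at least $D_n$ with probability at least $1/2-o(1)$. Letting $\varepsilon\downarrow0$ gives both assertions. ∎

## Appendix. Auxiliary results

We use three classical facts about Hardy spaces on half-planes, see [7, Chapter II] and [10, Chapters 5, 7 and 8].

**(H1)** (Paley–Wiener.) The map $v\mapsto\int_0^1v(u)u^zdu$ is a constant multiple of an isometry from $L^2((0,1),u^{2c+1}du)$ onto $H^2(\Pi_c)$.

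**(H2)** (Factorisation.) The zeros of a nonzero function in $H^\infty(\Pi_c)$ or $H^2(\Pi_c)$ satisfy the Blaschke condition
$$\sum_a\frac{\operatorname{Re}a-c}{1+|a|^2}<\infty .$$
Dividing by the Blaschke product of any subset of the zeros preserves the norm. If a bounded function is holomorphic and zero-free in a neighbourhood of $\overline{\Pi}_c$, its inner factor is a constant times $e^{-az}$ with $a\ge0$.

In particular, let $c>1$. The zeros in $\Pi_c$ of a nonzero function in $H^\infty(\Pi_1)$ satisfy the Blaschke condition of every half-plane $\Pi_b$ with $b\le c$, because $\operatorname{Re}a-b\le C(\operatorname{Re}a-1)$ there. Applied to $m_f$ with $f=K_0/\|K\|_\infty$, this shows that $\Lambda$ satisfies the Blaschke condition of $\Pi$.

**(H3)** (Beurling–Lax.) Given a family of nonzero bounded holomorphic functions $E$, the closed span of the spaces $EH^2$ is $\Theta H^2$. Here $\Theta$ is the greatest common divisor of their inner factors.

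For $p\in L^2(0,1)$ put $\mathcal Mp(z)=\int_0^1p(u)u^{z+s+1}du$. By (H1), $\mathcal M$ is an isomorphism onto $H^2(\Pi)$. Let $\mathcal H$ be the space of absolutely continuous complex functions on $[0,1]$ with $w(1)=0$ and $w'\in L^2$, normed by $\|w'\|_2$. Then
$$w\mapsto G_w(z):=(z+s+1)\widetilde w(z)=-\mathcal M[w'](z)$$
is an isomorphism of $\mathcal H$ onto $H^2(\Pi)$, and $G_w(-s-1)=w(0)$.

Let $\mathcal H_0$ consist of the real $w\in\mathcal H$, with the extra condition $w(0)=0$ when $s+j$ is odd. The extension of $w\in\mathcal H_0$ with the parity of $s+j$ lies in the Sobolev space $H^1(\mathbb R)$. Hence
$$\|w\|\le C\big\|(1+x^2)^{1/2}F_w\big\|_2\le C'\|w'\|_2 ,$$
and $\mathcal H_0$ embeds continuously in $\mathcal W$.

The embedding has dense range. Indeed, let $\kappa$ be a real even Schwartz function with spectrum in $[-1,1]$ and $\kappa(0)=1$. The functions $F_w((1-\delta)x)\kappa(\delta x)$ tend to $F_w$ in $L^1$ as $\delta\to0$. They have the same parity as $F_w$, and their Fourier transforms are smooth and supported in $[-1,1]$.

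**Lemma 1.** *The quantities $\lambda$, $\int|x|\nu(x)\,dx$ and $\|\nu^{(k)}\|_\infty$, $k\le s$, are bounded uniformly over $\mathcal T_s$.*

*Proof.* On any interval of length four, $\nu$ is within $CR$ of a polynomial of degree less than $s$ in the $C^{s-1}$-norm. The interval contains a unit subinterval outside $(-1,1)$, on which $\int\nu\le R$. All norms on the space of such polynomials are equivalent, so the derivatives of $\nu$ are bounded by $CR$. Together with $\int x^2\nu\le R$, this bounds the two integrals. ∎

**Lemma 2.** *Let $\mathcal D$ be a dense subspace of a real normed space $\mathcal X$, and let $T:\mathcal X\to\mathbb R^k$ be continuous and linear. Then every $x\in\mathcal X$ is a limit of points $x_m\in\mathcal D$ with $Tx_m=Tx$.*

*Proof.* The subspace $T\mathcal D$ is dense in the finite-dimensional space $T\mathcal X$, so the two coincide. Choose a linear right inverse $T^-:T\mathcal X\to\mathcal D$. If $y_m\in\mathcal D$ tend to $x$, take $x_m=y_m+T^-T(x-y_m)$. ∎

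**Lemma 3.** *Let $Y$ be $\Lambda$ or $\Lambda_+$, and let $Y_N$ be the finite set $\{z\in Y:|z|\le N\}$. Then*
$$\mathsf C(Y)=\lim_{N\to\infty}\mathsf C(Y_N)<\infty .$$
*Moreover, the infimum defining $\mathsf C(Y)$ may be taken over $\mathcal H_0$.*

*Proof.* All Blaschke products in this proof are for $\Pi$. Since $Y$ is symmetric and has no real points, we can normalise them to be positive on the real axis.

Let $B$ be the product for $Y$, and consider
$$G(z)=\frac{B(z)Q(z)}{(z+s+2)^3},$$
where $Q$ is a real polynomial of degree at most two. Then $G\in H^2(\Pi)$, and its real values at the points $j$, $2-j$ and $-s-1$ can be prescribed freely. So there is a normalised $w\in\mathcal H_0$ with $\widetilde w$ vanishing on $Y$. This proves finiteness.

Let $\mathsf C^*$ be the infimum over $\mathcal H_0$. Clearly $\mathsf C(Y_N)\le\mathsf C(Y)\le\mathsf C^*$, and $\mathsf C(Y_N)$ is nondecreasing. It remains to show that $\mathsf C^*\le\lim\mathsf C(Y_N)$.

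Fix $\varepsilon\in(0,1)$. By (3), the constraints defining $\mathsf C(Y_N)$ are continuous on $\mathcal W$. By Lemma 2, there is a normalised $w_N\in\mathcal H_0$ such that $\widetilde w_N$ vanishes on $Y_N$ and $\|w_N\|\le\mathsf C(Y_N)+\varepsilon$.

Let $p$ be the uniform density on $[1-\varepsilon,1]$, and let $B_N$ be the Blaschke product for $Y\setminus Y_N$. Define the real function $p_N\in L^2(0,1)$ by $\mathcal Mp_N=B_N\,\mathcal Mp$. We have $B_N\to1$ locally uniformly, and multiplication by $B_N$ is an isometry of $H^2(\Pi)$. Hence $p_N\to p$ in $L^2$, and so $\|p_N\|_1\to1$.

Extend $w_N$ by zero beyond $1$, and put
$$w^*_N(u)=\int_0^1w_N(u/a)\,p_N(a)\,da .$$
Then $F_{w_N^*}(x)=\int_0^1aF_{w_N}(ax)p_N(a)\,da$, so $\|w_N^*\|\le\|p_N\|_1\|w_N\|$. Also
$$G_{w_N^*}=G_{w_N}\,B_N\,\mathcal Mp .$$
Since $\mathcal Mp$ is bounded on $\Pi$, this function belongs to $H^2(\Pi)$. It vanishes on all of $Y$ and at every zero of $G_{w_N}$. Thus $w_N^*/(B_N(j)\mathcal Mp(j))$ lies in $\mathcal H_0$ and satisfies all the constraints. As $\mathcal Mp(j)\ge(1-\varepsilon)^{s+3}$, letting $N\to\infty$ gives
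$$\mathsf C^*\le(1-\varepsilon)^{-s-3}\Big(\lim_N\mathsf C(Y_N)+\varepsilon\Big).$$
Now let $\varepsilon\downarrow0$. ∎
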